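\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\GR}{\mathrm{GR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Improved approximation algorithms and matching hardness\\ for vertex happiness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum happy vertices (MHV) problem with $k$ colors on graphs of maximum degree $\Delta$.
The best known approximation ratio is at most $\max\{\frac2k,\frac1\Delta\}$.
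Using a semidefinite relaxation, we obtain the ratio $\frac{4-o(1)}{(2-\log_\Delta k)k}$ for $k\le3\Delta$, and the ratio $\frac2k+\frac1{\Delta+16}$ for $k\ge2(\Delta+16)$.
This asymptotically doubles the known ratio when $\Delta^{1-o(1)}\le k\le2\Delta$.
We then prove Unique Games-hardness results, under randomized reductions, that match these ratios up to a factor $1+o(1)$ as $\Delta\to\infty$ whenever $k\le2\Delta$, or $k$ is a multiple of $\Delta$, or $k/\Delta\to\infty$.
For all other $k$ they match up to a factor $\frac{10}9+o(1)$.
In particular, without a degree bound the ratio $\frac2k$ is optimal for every fixed $k\ge3$; the previous hardness bound was of order $\frac{\log^2k}k$.
\end{abstract}

\section{Introduction}
An instance of the {\em maximum happy vertices} (MHV) problem of Zhang and Li~\cite{ZL15} consists of a graph $G=(V,E)$, non-negative vertex weights $w(\cdot)$, a color set $C=\{1,\ldots,k\}$, and a partial coloring $c$ of $V$.
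Once $c$ is extended to all of $V$, a vertex $v$ is {\em happy} if its closed neighborhood $N[v]$ is monochromatic.
One seeks an extension in which the happy vertices have the largest total weight, denoted by $\OPT$.
Throughout, $k\ge3$, and $\Delta$ is an upper bound on the degrees of $G$.

The known algorithms exploit either a small $k$ or a small $\Delta$.
We show that the two restrictions can be exploited together, and we determine almost exactly how much this gains.

\subsection{Related research}
Zhang and Li~\cite{ZL15} gave a greedy $\frac1k$-approximation, and Zhang {\it et al.}~\cite{ZJL15} obtained the ratio $\frac1{\Delta+1}$ by rounding a linear program (LP).
The work closest to ours is by Xu, Zhang, Goebel and Lin~\cite{XZGL16}.
They proved the ratio $\frac2k$, for MHV and for the more general supermodular multi-labeling problem, and showed that the LP cannot give more.
For the complementary minimization problem they proved the ratio $2-\frac2k$ together with matching Unique Games-hardness.

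For MHV no matching hardness was known.
The later paper of Xu, Chen, Zhang and Goebel~\cite{XCZG19} records the slightly better degree bound $1/(\Delta+1/g(\Delta))$, where $g(\Delta)>4\Delta^2$, and proves Unique Games-hardness at a ratio of order $\frac{\log^2k}k$.
To our knowledge these are the best results to date.
The threshold for packing sets of bounded size was recently found by Hajiaghayi and Mittal~\cite{HM26}.
That result does not cover MHV, where neighborhoods of the same color may overlap.

A proof of Khot's Unique Games Conjecture~\cite{K02} is given in a recent preprint~\cite{O26}.
We keep the conjecture as an explicit hypothesis.
Given~\cite{O26}, our hardness results need only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\subsection{Our contributions}
Define
\begin{equation}\label{eq:rho}
\rho(k,\Delta):=
\begin{cases}
\dfrac{4}{(2-\log_\Delta k)\,k}, & k\le2\Delta,\\[2ex]
\dfrac2k+\dfrac1\Delta, & k>2\Delta.
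\end{cases}
\end{equation}
We give a randomized $(1-o(1))\rho(k,\Delta)$-approximation for MHV, where $o(1)\to0$ as $\Delta\to\infty$, uniformly in $k$ (Theorems~\ref{thm:few} and~\ref{thm:many}).
Asymptotically, this multiplies the previous ratio by $\frac2{2-\gamma}$ when $k=\Delta^\gamma\le2\Delta$, and by $1+\frac{2\Delta}k$ when $k>2\Delta$.

We also prove that $\rho(k,\Delta)$ is the approximation threshold up to a factor $1+o(1)$ when $k\le2\Delta$, when $\Delta$ divides $k$, and when $k/\Delta\to\infty$.
In the remaining cases it is within a factor $\frac{10}9+o(1)$ of the threshold (Theorem~\ref{thm:hard} and Corollary~\ref{cor:tight}).
It follows that the ratio $\frac2k$ of~\cite{XZGL16} is optimal as a function of $k$ alone, and that the ratio $\frac1{\Delta+1}$ of~\cite{ZJL15} is asymptotically optimal as a function of $\Delta$ alone.

Several ingredients are borrowed.
For few colors we combine the greedy algorithm with the threshold rounding of Karger, Motwani and Sudan~\cite{KMS98}, in the manner of~\cite{AK98,H02}.
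For many colors we start from exponential clocks~\cite{KT02,BNS13}; the new step is to make the clock rates log-normal functions of the semidefinite solution.
The reduction uses biased long codes~\cite{KR08}, influence decoding~\cite{KKMO07} and random sparsification as in~\cite{AKS11}.
Its underlying pattern is the integrality gap instance of~\cite{XZGL16}, which has an uncolored vertex for each pair of colors.
We use this pattern to confine a solution locally to few colors, and a second pattern, built on a Steiner system, to obtain the sharp constant.

\subsection{Organization}
Section~2 sets up the relaxation and states the results we quote.
The algorithms are in Section~3, the hardness proof is in Section~4, and Section~5 lists what remains open.
Two routine proofs are deferred to the appendices.

\section{Preliminaries}
A vertex $a$ is {\em free} if $N[a]$ contains no pre-colored vertex.
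It is {\em anchored} if the pre-colored vertices of $N[a]$ use exactly one color, which we denote by $c(a)$.
Let $F$ and $A$ be the sets of free and anchored vertices; no other vertex can be happy.
Two anchored vertices $a,a'$ {\em conflict} if $c(a)\ne c(a')$ and $N[a]\cap N[a']\ne\emptyset$.
A vertex conflicts with at most $\Delta^2$ others.
Any conflict-free subset of $A$ can be made happy, by coloring $N[a]$ with $c(a)$ for each of its members $a$.

The greedy algorithm of~\cite{ZL15} gives all uncolored vertices the best single color.
By averaging over the colors, its value satisfies
\begin{equation}\label{eq:greedy}
\GR\ge w(F)+w(A)/k.
\end{equation}

Our relaxation has a unit vector $\be$, a vector $\by_v^i$ for each uncolored vertex $v$ and color $i$, and a vector $\bz_a$ for each $a\in A$:
\begin{alignat}{2}
\text{maximize}\quad&\textstyle\sum_{a\in A}w(a)z_a\tag{SDP-MHV}\label{sdp}\\
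\text{subject to}\quad&\textstyle\sum_{i}\by_v^i=\be,\quad \by_v^i\cdot\by_v^j=0,\qquad&&\forall\text{ uncolored }v,\ i\ne j,\notag\\
&z_a=\|\bz_a\|^2=\bz_a\cdot\be,&&\forall a\in A,\notag\\
&\bz_a\cdot\by_v^j=0,&&\forall a\in A,\text{ uncolored }v\in N[a],\ j\ne c(a),\notag\\
&\bz_a\cdot\bz_{a'}=0,&&\forall\text{ conflicting }a,a'.\notag
\end{alignat}
The indicator variables of a coloring, multiplied by $\be$, are feasible. Thus the optimum $\SDP$ satisfies
\begin{equation}\label{eq:relax}
\OPT\le w(F)+\SDP.
\end{equation}
Put $y_v^i:=\|\by_v^i\|^2=\by_v^i\cdot\be$, so that $\sum_iy_v^i=1$.
For an uncolored $v\in N[a]$ we have $\bz_a\cdot\by_v^{c(a)}=z_a$, and hence $y_v^{c(a)}\ge z_a$ by the Cauchy--Schwarz inequality.
Approximation ratios refer to expected values.
As is customary, we ignore the arbitrarily small numerical error in solving the program.

The rest of this section is needed only for the hardness proof.
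A {\em unique game} is a bipartite graph with sides $\mathcal U,\mathcal V$, with no isolated vertices, and with a permutation $\pi_{uv}$ of $[R]$ on each edge.
A labeling $\lambda$ satisfies the edge $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$.
The {\em value} of the game is the largest fraction of edges satisfied by a labeling.
The Unique Games Conjecture asserts that for each $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

A random $u\in\mathcal U$ or $v\in\mathcal V$ always means an endpoint of a uniformly random edge.
A string of length $R$ is {\em transported} from $u$ to $v$ by moving its $l$-th entry to position $\pi_{uv}(l)$, and functions of strings are transported accordingly.
Given functions $(f_u)_{u\in\mathcal U}$, we write $\bar f_v$ for the average of their transports over the edges at $v$.
The same notation is used with the sides exchanged.

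Let $\Omega$ be a finite probability space and let $\delta\in(0,1)$.
For a function $f$ on $\Omega^R$, let $Tf$ be its expectation after each coordinate is independently resampled with probability $\delta$.
The {\em influence} of a coordinate is the expected variance over that coordinate when the others are fixed.
We call $f:\Omega^R\to[0,1]$ {\em $\tau$-flat} if all influences of $Tf$ are at most $\tau$.
The following standard lemma is proved in Appendix~B.

\begin{lemma}\label{lem:decode}
If the game has value at most $\eta$, then for any functions $f_u:\Omega^R\to[0,1]$, the probability that $\bar f_v$ is not $\tau$-flat is at most $4\eta/(\tau^2\delta)$.
The same holds with the sides exchanged.
\end{lemma}

We quote three theorems.
The first is the invariance principle of~\cite{MOO10}, in the form for Lipschitz test functions given in~\cite[Section~3]{IM12}.
A polynomial in $R$ vector variables is {\em multilinear} if each monomial has degree at most one in each vector.

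\begin{theorem}[\cite{IM12}]\label{thm:inv}
Fix a finitely supported distribution of vectors with mean zero, an integer $n$, and $\delta,\xi\in(0,1)$.
There is a $\tau>0$ such that the following holds for every $R$.
Let $Y$ consist of $R$ independent samples from the distribution, and let $G$ consist of $R$ independent centered Gaussian vectors with the same covariance.
Let $Q=(Q_1,\ldots,Q_n)$ be multilinear polynomials with $Q_j(Y)=Tf_j(Y)$ for $\tau$-flat functions $f_j$.
Then $|\E\Psi(Q(Y))-\E\Psi(Q(G))|\le\xi$ for every $1$-Lipschitz $\Psi:\mathbb R^n\to\mathbb R$.
\end{theorem}

(The usual statement is for orthonormal ensembles. It gives this one when the entries of a sample are expanded in such an ensemble.)
The second theorem is reverse hypercontractivity.
Write $U_\beta\varphi(x):=\E\varphi(\beta x+\sqrt{1-\beta^2}\,G)$, where $G$ is a standard Gaussian vector.

\begin{theorem}[\cite{B82}]\label{thm:borell}
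Let $p>1$, $s>0$, $\beta\ge0$ and $\beta^2(1+s)\le1-\frac1p$.
Under the standard Gaussian measure, every bounded measurable $\varphi\ge0$ satisfies $(\E(U_\beta\varphi)^{-s})^{-1/s}\ge(\E\varphi^{1/p})^p$.
\end{theorem}

A {\em Steiner system} on $C$ is a family of $q$-subsets, called {\em blocks}, such that every two colors lie in exactly one block.
Each color then lies in $\frac{k-1}{q-1}$ blocks.

\begin{theorem}[\cite{W75}]\label{thm:wilson}
For each $q\ge3$, a Steiner system exists for all sufficiently large $k\equiv1\pmod{q(q-1)}$.
\end{theorem}

\section{Approximating the MHV problem}
The greedy algorithm does well when the values $z_a$ are small.
In each range of $k$ we pair it with a rounding that does well when they are large, and return the better coloring.

\subsection{Few colors}
\begin{theorem}\label{thm:few}
For $k\le3\Delta$, the MHV problem has a randomized approximation algorithm with ratio
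\[
\Big(1-O\big(1/\sqrt{\log\Delta}\big)\Big)\frac4{(2-\log_\Delta k)\,k}.
\]
\end{theorem}
\begin{proof}
Assume that $\Delta$ is large, and let $L=\ln\Delta$.
If $k\le L$, the ratio $\frac2k$ of~\cite{XZGL16} suffices.
Otherwise put
\[
\theta=\sqrt{2\ln(k/L)},\qquad\beta=\frac{\ln(k/L)}{\ln(\Delta^2L)}\in(0,\tfrac12),\qquad z_0=\frac{1-\beta}2,\qquad A'=\{a\in A:z_a\ge z_0\}.
\]
A vertex with $z_a=1$ has $\bz_a=\be$, so it conflicts with no vertex of $A'$. We always mark it.
For every other $a\in A'$ let $\hat\bz_a=(\bz_a-z_a\be)/\sqrt{z_a(1-z_a)}$, a unit vector.
Draw a standard Gaussian vector $\bg$, and mark $a$ if $\bg\cdot\hat\bz_a\ge\theta$.
Make happy all marked vertices that conflict with no marked vertex.

If $a,a'\in A'$ conflict, then $\hat\bz_a\cdot\hat\bz_{a'}\le-\frac{z_0}{1-z_0}$, and so $\|\hat\bz_a+\hat\bz_{a'}\|^2\le\frac{4\beta}{1+\beta}$.
Both are marked only if $\bg\cdot(\hat\bz_a+\hat\bz_{a'})\ge2\theta$, which has probability at most
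\[
\exp\Big(-\frac{\theta^2}2\Big(1+\frac1\beta\Big)\Big)=\frac1{k\Delta^2}.
\]
By the standard lower bound on the Gaussian tail, each $a\in A'$ is therefore happy with probability at least
\[
P:=\frac{L/k}{\sqrt{2\pi}\,(1+\theta)}-\frac1k=\Omega(\sqrt L/k).
\]
Let $M$ be the expected value of the better of this coloring and the greedy one.
Since $kz_0\ge1$, Eqs.~(\ref{eq:greedy}) and~(\ref{eq:relax}) give
\[
\OPT\le w(F)+z_0w(A)+w(A')\le(kz_0+1/P)M.
\]
Finally, $z_0=\frac14(2-\log_\Delta k)+O(\frac{\ln L}L)$.
\end{proof}

\subsection{Many colors}
Let $r=\Delta+16$, suppose that $k\ge2r$, and put $t=\sqrt{r/k}$. Note that $t^2\le\frac12$.

\medskip
\noindent{\bf Algorithm GC} (Gaussian clocks)
\begin{enumerate}
\item Solve (\ref{sdp}). For each uncolored $v$ and each $j$ with $y_v^j>0$, set
\[
B_v^j=\min\Big\{1,\sqrt{y_v^j/(1-y_v^j)}\Big\},\qquad\bu_v^j=B_v^j\big(\by_v^j/y_v^j-\be\big),
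\]
where $B_v^j=1$ if $y_v^j=1$.
\item Draw a standard Gaussian vector $\bg$. Set $W_v^j=0$ if $y_v^j=0$, and otherwise
\[
W_v^j=y_v^j\exp\big(2tB_v^j-\tfrac12(B_v^j)^2+\bg\cdot\bu_v^j-\tfrac12\|\bu_v^j\|^2\big).
\]
\item Draw independent exponential variables $E_1,\ldots,E_k$ of mean one.
Give each uncolored $v$ the color $j$ that minimizes $E_j/W_v^j$.
\end{enumerate}

The numbers $B_v^j$ are chosen to satisfy the following inequality, which is verified in Appendix~A.

\begin{lemma}\label{lem:scalar}
Let $0<y<1$, $U=\frac{1-y}y$, $B=\min\{1,U^{-1/2}\}$ and $0<\theta\le\sqrt{2y}$. Then
\[
U\exp\big((1+U)(B^2-2\theta B)\big)\le\theta^{-2}e^{-1-\theta^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:clock}
Let $a\in A$ and $\theta=\sqrt{(1+2t^2)z_a}$.
Algorithm GC makes $a$ happy with probability at least $\Phi/r$, where $\Phi=\theta^2e^{4t(\theta-t)}$.
\end{lemma}
\begin{proof}
We may assume $z_a>0$.
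Let $i=c(a)$, and let $v$ range over the uncolored vertices of $N[a]$.
The vertex $a$ is happy if $E_j>E_i\max_vW_v^j/W_v^i$ for all $j\ne i$.
Given $\bg$, this has probability
\[
\frac1{1+\sum_{j\ne i}\max_vW_v^j/W_v^i}\ge\frac1{1+X},\qquad\text{where }X:=\sum_v\sum_{j\ne i}\frac{W_v^j}{W_v^i}.
\]
Put $\bb=\theta(\bz_a/z_a-\be)$, so that $\|\bb\|^2=1+2t^2-\theta^2$.
By the Cauchy--Schwarz inequality, the probability $P$ that $a$ is happy satisfies
\begin{equation}\label{eq:cs}
P\cdot\E\big[e^{2\bg\cdot\bb}(1+X)\big]\ge\big(\E e^{\bg\cdot\bb}\big)^2=e^{\|\bb\|^2}.
\end{equation}

Fix $v$ and $j\ne i$ with $y_v^j>0$.
Abbreviate $y=y_v^i$, $U=\frac{1-y}y$, $B=B_v^i$ and $B'=B_v^j$.
The constraints of (\ref{sdp}) give
\[
\|\bu_v^i\|^2=UB^2,\qquad\bu_v^i\cdot\bu_v^j=-BB',\qquad\bb\cdot\bu_v^i=\theta UB,\qquad\bb\cdot\bu_v^j=-\theta B'.
\]
Using $\E e^{\bg\cdot\mathbf x}=e^{\|\mathbf x\|^2/2}$ with $\mathbf x=2\bb+\bu_v^j-\bu_v^i$, we get
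$\E[e^{2\bg\cdot\bb}W_v^j/W_v^i]=(y_v^j/y)e^{2\|\bb\|^2+\Theta}$, where
\[
\Theta=\big[B'(B+2t-2\theta)-\tfrac12B'^2\big]-2tB+\tfrac12B^2+U(B^2-2\theta B).
\]
The bracket is at most $\frac12(B+2t-2\theta)^2$. Hence
\[
\Theta\le(1+U)(B^2-2\theta B)+2(\theta-t)^2.
\]
Now $\sum_{j\ne i}y_v^j/y=U$ and $\theta^2\le2z_a\le2y$, so Lemma~\ref{lem:scalar} applies to the sum over $j$.
Summing over at most $\Delta+1$ vertices $v$ and using Eq.~(\ref{eq:cs}), we obtain
\[
\frac1P\le e^{\|\bb\|^2}\Big(1+(\Delta+1)\theta^{-2}e^{-1-\theta^2+2(\theta-t)^2}\Big)=\frac{\Phi e^{\|\bb\|^2}+\Delta+1}{\Phi}.
\]
It remains to note that $\Phi e^{\|\bb\|^2}=\theta^2e^{1+2t^2-(\theta-2t)^2}\le2e^2<15$.
\end{proof}

\begin{theorem}\label{thm:many}
For $k\ge2(\Delta+16)$, the MHV problem has a randomized $\big(\frac2k+\frac1{\Delta+16}\big)$-approximation algorithm.
\end{theorem}
\begin{proof}
If $k>r^2/2$, then $\frac2k+\frac1r\le\frac1{\Delta+1}$, and the algorithm of~\cite{ZJL15} suffices.
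Let $k\le r^2/2$.
From $e^{x-1}\ge x$ and Bernoulli's inequality,
\[
\Phi\ge t^2(\theta^2/t^2)^{1+2t^2}\ge(1+2t^2)\theta^2-2t^4.
\]
By Lemma~\ref{lem:clock} and $t^2/r=1/k$, the expected value $M$ of Algorithm GC satisfies
\[
M\ge\frac{(1+2t^2)^2}r\SDP-\frac{2t^2}kw(A).
\]
Eq.~(\ref{eq:greedy}) cancels the negative term:
\[
\max\{M,\GR\}\ge\frac{M+2t^2\GR}{1+2t^2}\ge\Big(\frac1r+\frac2k\Big)\SDP+\frac{2t^2}{1+2t^2}w(F).
\]
The last coefficient is at least $t^2=\frac rk\ge\frac2r\ge\frac1r+\frac2k$, and Eq.~(\ref{eq:relax}) completes the proof.
\end{proof}

Using Theorem~\ref{thm:few} for $k<2(\Delta+16)$ and Theorem~\ref{thm:many} otherwise gives the following.

\begin{corollary}\label{cor:alg}
The MHV problem has a randomized $(1-o(1))\rho(k,\Delta)$-approximation algorithm, uniformly in $k\ge3$.
\end{corollary}

\section{Inapproximability of the MHV problem}
Fix $\epsilon$ such that $1/\epsilon$ is an integer, at least $20$, and let $\Delta$ be large in terms of $\epsilon$.
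Asymptotic notation refers to $\Delta\to\infty$ with $\epsilon$ fixed, and is uniform in all other parameters.
Suppose that $k\ge3$ and a rational $z>0$ fall under one of two cases.
\begin{description}
\item[Case I.] $k\le\Delta^{1-\epsilon}$ and $z\le\frac12-\frac14\log_\Delta k-\epsilon$.
\item[Case II.] A Steiner system on $C$ with block size $3\le q\le2/\epsilon$ is given, $k\le(1-2\epsilon)(q-1)\Delta$, and $z\le\min\{\frac14-\epsilon,\frac1{q+1}\}$.
\end{description}
We reduce a unique game to an instance whose optimum is, for some $N$, either at least $(1-\epsilon)zkN$ or at most $(1+\epsilon)N$.
Set
\[
\delta=\Delta^{-2},\qquad\nu=\frac{\epsilon\Delta}k,\qquad D=\Big\lfloor\frac{\epsilon\Delta}8\Big\rfloor,\qquad p=\frac{1-z}{1-2z}+\epsilon.
\]
Since $1-2z\ge2\epsilon$, we have $1<p\le1/\epsilon$.

\subsection{Two estimates for flat functions}
Let $b\subseteq C$ be a pair of colors or, in Case~II, a block, and let $i\in b$.
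The distribution $\mathcal D_b^i$ of a triple $(x,\omega',\omega)\in\{0,1\}\times b\times b$ is as follows.
\begin{itemize}
\item Choose $\omega'$ uniformly.
\item If $\omega'=i$, set $x=1$ with probability $|b|z$. In all other cases set $x=0$.
\item Obtain $\omega$ by resampling $\omega'$ with probability $\delta$.
\end{itemize}
Thus $\Pr[x=1]=z$, and $x=1$ forces $\omega'=i$.
On strings of length $R$ we use $\mathcal D_b^i$ independently in each coordinate.

\begin{lemma}\label{lem:spread}
There are $c_\epsilon>0$, depending only on $\epsilon$, and $\tau>0$, independent of $R$, with the following property.
Let $|b|=2$, and let $f:\{0,1\}^R\to[0,1]$ be $\tau$-flat with $\E f\ge\alpha\ge\Delta^{-2}$.
Then, under $\mathcal D_b^i$, at least $\frac34$ of the strings $\omega\in b^R$ satisfy $\E[f(x)\mid\omega]\ge c_\epsilon\alpha^p$.
\end{lemma}
\begin{proof}
Let $s=\epsilon^3$, $c_\epsilon=\frac13\,2^{-1/\epsilon}8^{-1/s}$, $\vartheta=c_\epsilon\alpha^p$ and $\xi=c_\epsilon\Delta^{-2p}/16\le\vartheta/16$.
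Choose $\tau$ so that both uses of Theorem~\ref{thm:inv} below have error at most $\xi$.

Put $X_l=(x_l-z)/\sqrt{z(1-z)}$ and $\beta=\sqrt{z/(1-z)}$.
Let $Y_l=1$ if $\omega_l=i$, and $Y_l=-1$ otherwise.
Then $\E[X_l\mid\omega]=(1-\delta)\beta Y_l$.
If $Q$ is the multilinear polynomial with $Tf=Q(X)$, it follows that $\E[f(x)\mid\omega]=Q(\beta Y)$.
This function equals $Tf'$ for $f'(\omega')=\E[f(x)\mid\omega']$, and $f'$ is $\tau$-flat because $\beta<1$.

Let $G$ be a standard Gaussian vector, and let $\varphi$ be $Q$ truncated to $[0,1]$.
Theorem~\ref{thm:inv}, with $\Psi$ the distance to $[0,1]$, gives $\E|Q(G)-\varphi(G)|\le\xi$.
In particular $\E\varphi^{1/p}\ge\E\varphi\ge\alpha/2$.
Since
\[
\beta^2(1+s)\le\beta^2+s\le1-\frac1{p-\epsilon}+\frac\epsilon{p^2}\le1-\frac1p,
\]
Theorem~\ref{thm:borell} and Markov's inequality give
\[
\Pr[U_\beta\varphi(G)<3\vartheta]\le\big(3\vartheta/(\alpha/2)^p\big)^s\le\tfrac18.
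\]
Now $Q(\beta G)=U_\beta Q(G)$, and $U_\beta$ does not increase the $L^1$ norm.
So $\Pr[Q(\beta G)<2\vartheta]\le\frac18+\xi/\vartheta$.
Applying Theorem~\ref{thm:inv} to $f'$ with $\Psi(y)=\min\{\vartheta,\max\{0,2\vartheta-y\}\}$, we get $\Pr[Q(\beta Y)<\vartheta]\le\frac18+2\xi/\vartheta\le\frac14$.
\end{proof}

\begin{lemma}\label{lem:steiner}
In Case~II there is a $\tau>0$, independent of $R$, with the following property.
For each block $b$, let $(h_b^i)_{i\in b}$ be $\tau$-flat functions on $b^R$ that sum to $1$. Then
\[
\sum_{i\in C}\E_x\prod_{b\ni i}\E_{\mathcal D_b^i}[h_b^i(\omega)\mid x]\le1+\frac1\Delta,
\]
where the product is over the blocks containing $i$.
\end{lemma}
\begin{proof}
Encode $j\in b$ by the vector $Y_b(j)\in\mathbb R^b$ obtained by subtracting $1/q$ from each entry of the indicator vector of $j$.
Write $(Th_b^j)_{j\in b}$ as a vector $Q_b$ of multilinear polynomials in the encodings of the $R$ coordinates.
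The $i$-th summand equals $\E\prod_{b\ni i}Th_b^i(\omega'_b)$, where the strings $\omega'_b$ are independent given $x$.

Consider one coordinate.
We have $\E[Y_b(\omega'_b)\mid x]=\frac{x-z}{1-z}Y_b(i)$, since both sides have mean zero and agree at $x=1$.
So $Y_b(\omega'_b)$ has covariance $\frac1q\sum_{j\in b}Y_b(j)Y_b(j)^\top$, and two different blocks $b,b'$ through $i$ have cross-covariance $\frac z{1-z}Y_b(i)Y_{b'}(i)^\top$.
With independent standard Gaussians $g_j$ and $g_{b,j}$, define for every block
\[
G_b=\sum_{j\in b}\Big(\sqrt{\tfrac z{1-z}}\;g_j+\sqrt{\tfrac1q-\tfrac z{1-z}}\;g_{b,j}\Big)Y_b(j).
\]
This is well defined because $z\le\frac1{q+1}$.
Two blocks through $i$ share no other color.
Hence, for every $i$ simultaneously, the family $(G_b)_{b\ni i}$ has the covariances just computed.

Take $R$ independent copies of the whole Gaussian family.
Let $P_b$ be the probability vector on $b$ nearest to the value of $Q_b$ at the copies of $G_b$.
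Nearest-point projection onto the simplex is Lipschitz and fixes the values of $Q_b$ on discrete inputs.
For small $\tau$, Theorem~\ref{thm:inv} therefore bounds the $i$-th summand by $\E\prod_{b\ni i}P_b(i)+\frac1{k\Delta}$.

Finally, let each block $b$ independently pick a color according to $P_b$.
Every two colors share a block, so at most one color is picked by all its blocks.
Thus $\sum_i\prod_{b\ni i}P_b(i)\le1$.
\end{proof}

\subsection{The reduction}
Fix $\tau\le1$ small enough for these lemmas, and put $\eta=\tau^2\delta\Delta^{-5}/4$.
The bound in Lemma~\ref{lem:decode} is then $\Delta^{-5}$.
Given a unique game, we construct an instance with unit weights.
\begin{itemize}
\item For each color $i$ there are $N$ {\em terminals} pre-colored $i$.
Each has a type $(u,x)\in\mathcal U\times\{0,1\}^R$.
Types occur in exact proportion to their probabilities, for a random $u$ and independent bits of mean $z$.
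\item Each pair $b$ has $n_b=\nu N/D$ uncolored {\em connectors}.
In Case~II, each block $b$ also has $n_b=N/D$ connectors.
A connector of $b$ has a type $(v,\omega)\in\mathcal V\times b^R$.
Again types occur in exact proportion, for a random $v$ and a uniform $\omega$.
\item For a terminal $t$ of color $i\in b$ and type $(u,x)$, define a distribution $K_b(t,\cdot)$ on the connectors of $b$.
Pick a random edge $uv$ at $u$, draw $\omega$ from $\mathcal D_b^i$ given $x$, transport it to $v$, and pick a uniform connector of the resulting type.
\item For each pair $b\ni i$, join $t$ to each connector $a$ of $b$ with probability $\nu K_b(t,a)$.
For each block $b\ni i$, join $t$ to one connector drawn from $K_b(t,\cdot)$.
All these choices are independent.
\item Delete every terminal that has degree above $\Delta$ or a neighbor of degree above $\Delta-2$.
Then place each connector in a triangle with two new vertices pre-colored $1$ and $2$.
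\end{itemize}
We take $N$ to be a constant multiple of the number of edges of the game, such that all type counts are integers, each at least $\Delta$, and $N\ge\Delta k(|\mathcal U|+|\mathcal V|)$.
In particular $\nu K_b(t,a)\le1$, and the construction takes polynomial time.
The graph has maximum degree at most $\Delta$, and only terminals can be happy.

For a set $S$ of terminals, let $f_{i,u}(x)$ be the fraction of the terminals of color $i$ and type $(u,x)$ that lie in $S$.
By Bayes' rule, a connector $a$ of $b\ni i$ with type $(v,\omega)$ satisfies
\begin{equation}\label{eq:bayes}
\sum_{t\in S\text{ of color }i}K_b(t,a)=\frac N{n_b}\,\E_{\mathcal D_b^i}[\bar f_{i,v}(x)\mid\omega].
\end{equation}

\begin{lemma}\label{lem:complete}
If the game has value at least $1-\eta$, then $\OPT\ge(1-\epsilon)zkN$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
A terminal has at most $(1-2\epsilon)\Delta$ edges to connectors of blocks, and in expectation at most $\epsilon\Delta$ other edges.
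By Eq.~(\ref{eq:bayes}), a connector of $b$ is joined to $|b|D\le\Delta/4$ terminals in expectation.
These degrees are sums of independent indicators, and conditioning on the edges of one terminal adds at most one to the degree of a connector.
By Chernoff bounds, each terminal is deleted with probability $o(1)$.

Let $\lambda$ be an optimal labeling, and give each connector of type $(v,\omega)$ the color $\omega_{\lambda(v)}$.
Exactly $zkN$ terminals have $x_{\lambda(u)}=1$.
Such a terminal gets a neighbor of another color only through an unsatisfied edge of the game or a resampled coordinate.
For a random one of them, the expected number of such neighbors is at most $\Delta(\eta+\delta)=o(1)$.
Markov's inequality finishes the proof.
\end{proof}

\subsection{Soundness}
Assume now that the game has value at most $\eta$.
We work in the graph before the deletions.
Call a set $S$ of terminals {\em compatible} if no two of its members with different colors have a common neighbor.
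The happy terminals of any coloring form a compatible set.

Given $S$, put $\alpha_i(u)=\E f_{i,u}$ and $\alpha_i(v)=\E\bar f_{i,v}$.
The vector $\alpha(v)$ is the average of the vectors $\alpha(u)$ over the edges at $v$, and
\begin{equation}\label{eq:size}
|S|/N=\E_u\sum_i\alpha_i(u)=\E_v\sum_i\alpha_i(v).
\end{equation}
Let $\tail_m(\alpha)=\min_{|M|\le m}\sum_{i\notin M}\alpha_i$, a concave function of $\alpha$.
We first show that a compatible set has small tails.
The relevant quantity is
\[
\Gamma(\ell):=\min\{\Delta\ell^{2-p}/k,\ \Delta^2\ell^{2-2p}/k\},\qquad1\le\ell\le k.
\]
For an integer $m\ge1$ and a number $\mu\in(0,\epsilon]$ depending only on $\epsilon$, call $(m,\mu)$ {\em admissible} if $\Gamma(\ell)\ge\Delta^\mu$ for all integers $m<\ell\le k$.

\begin{lemma}\label{lem:admissible}
In Case~I, $(1,\epsilon)$ is admissible.
In Case~II, $(\lfloor\Delta^{3\mu}\rfloor,\mu)$ is admissible for each fixed $\mu\in(0,\epsilon]$ and large $\Delta$.
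\end{lemma}
\begin{proof}
We have $2p-1=\frac1{1-2z}+2\epsilon$ and $\frac2{1+4\epsilon}+2\epsilon\le2-4\epsilon$.
In Case~I, with $\gamma=\log_\Delta k\le1$, this gives $\gamma(2p-1)\le\frac{2\gamma}{\gamma+4\epsilon}+2\epsilon\le2-4\epsilon$.
In Case~II it gives $2p-1\le2-4\epsilon$, while $k\le2\Delta/\epsilon$.
In both cases $k^{2p-1}\le\Delta^{2-2\epsilon}$.
So the second term of $\Gamma(\ell)$ is at least $\Delta^2k^{1-2p}\ge\Delta^{2\epsilon}$.

The first term is monotone in $\ell$.
In Case~I it is thus at least $\min\{\Delta/k,\Delta k^{1-p}\}\ge\Delta^\epsilon$.
In Case~II it is at least $\frac\epsilon2\sqrt\ell$, because $p\le\frac32$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $(m,\mu)$ be admissible, and put $\sigma_0=\Delta^{-\epsilon\mu/4}$.
With probability $1-o(1)$, every compatible set $S$ with $|S|\le2N$ satisfies $\E_v\tail_m(\alpha(v))\le3\sigma_0$.
\end{lemma}
\begin{proof}
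Write $\sigma(v)=\tail_m(\alpha(v))\le k$.
Fix a set $S$ with $\E_v\sigma(v)>3\sigma_0$; this condition does not depend on the random edges.
Call $v$ {\em useful} if $\sigma(v)\ge\sigma_0$ and all $k$ functions $\bar f_{i,v}$ are $\tau$-flat.
By Lemma~\ref{lem:decode},
\begin{equation}\label{eq:useful}
\sum_{v\text{ useful}}\Pr[v]\,\sigma(v)\ge3\sigma_0-\sigma_0-k^2\Delta^{-5}\ge\sigma_0.
\end{equation}

Fix a useful $v$, and let $\sigma=\sigma(v)$.
Since $\sum_{\ell=2}^k1/\ell\le\ln k$, there is an $\ell$ with $m<\ell\le k$ such that the $\ell$ largest entries of $\alpha(v)$ are at least $\sigma/(\ell\ln k)\ge\Delta^{-2}$.
Put $\vartheta=c_\epsilon(\sigma/(\ell\ln k))^p$.
Consider any of the at least $\ell^2/4$ pairs of these $\ell$ colors, and its $\Pr[v]\nu N/D$ connectors at $v$.
By Lemma~\ref{lem:spread} and Eq.~(\ref{eq:bayes}), at least half of them have, for each of the two colors, at least $D\vartheta$ expected neighbors of that color in $S$.
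Such a connector fails to have neighbors of both colors in $S$ with probability at most
\[
1-(1-e^{-D\vartheta})^2\le\exp\big(-\tfrac14\min\{D\vartheta,D^2\vartheta^2\}\big).
\]
(Use $1-e^{-y}\ge y/2$ for $y\le1$, and $2e^{-y}\le e^{-y/4}$ for $y\ge1$.)

These events are independent over all connectors of pairs.
So $v$ contributes to $-\ln\Pr[S\text{ is compatible}]$ at least
\begin{align*}
\Pr[v]\,\frac{N\nu\ell^2}{32}\min\{\vartheta,D\vartheta^2\}
&\ge\Pr[v]\,N\Delta^{-o(1)}\,\Gamma(\ell)\min\{\sigma^p,\sigma^{2p}\}\\
&\ge\Pr[v]\,N\Delta^{\mu-o(1)}\,\sigma\,\sigma_0^{2p-1}.
\end{align*}
By Eq.~(\ref{eq:useful}) and $\sigma_0^{2p}\ge\Delta^{-\mu/2}$, the set $S$ is compatible with probability at most $\exp(-N\Delta^{\mu/2-o(1)})$.
There are at most $(ek/2)^{2N}=\exp(O(N\log\Delta))$ sets of at most $2N$ terminals, so a union bound applies.
\end{proof}

\begin{lemma}\label{lem:sound}
If the game has value at most $\eta$, then $\OPT\le(1+\epsilon)N$ with probability $1-o(1)$.
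\end{lemma}
\begin{proof}
By passing to a subset, it suffices to prove $|S|\le(1+\epsilon)N$ for all sets $S$ of at most $2N$ simultaneously happy terminals.
In Case~I, Eq.~(\ref{eq:size}) and Lemma~\ref{lem:local} give $|S|/N\le1+\E_v\tail_1(\alpha(v))=1+o(1)$.

In Case~II, the small tails let us describe the relevant part of a coloring with $o(N)$ bits, and we take a union bound over these descriptions.
Put
\[
m_1=\lfloor\Delta^{\epsilon^2/20}\rfloor,\qquad m_2=\lfloor\Delta^{3\epsilon}\rfloor,\qquad\zeta=\Delta^{-\epsilon^2/8},
\]
so that $\zeta m_1^2=o(1)$ and $m_2^2=o(D)$.
Apply Lemma~\ref{lem:local} with $\mu=\epsilon^2/60$ and with $\mu=\epsilon$, and use the concavity of $\tail_{m_1}$.
With probability $1-o(1)$, every set $S$ under consideration satisfies
\begin{equation}\label{eq:tails}
\E_u\tail_{m_1}(\alpha(u))\le\E_v\tail_{m_1}(\alpha(v))=o(1),\qquad\E_v\tail_{m_2}(\alpha(v))\le3\zeta^2.
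\end{equation}

A {\em sketch} consists of the following data.
\begin{itemize}
\item Color sets $M(u)$ of size at most $m_1$ for $u\in\mathcal U$, and $M(v)$ of size at most $m_2$ for $v\in\mathcal V$.
For each $u$ and each $i\in M(u)$, at most a $\zeta$ fraction of the edges $uv$ at $u$ may have $i\notin M(v)$.
\item A color in $b$ for each {\em active} connector of each block $b$.
Here a connector of $b$ at $v$ is active if $|b\cap M(v)|\ge2$.
\end{itemize}
Two colors determine a block, so at most $m_2^2N/D$ connectors are active.
The number of sketches is therefore at most $2^{k(|\mathcal U|+|\mathcal V|)}q^{m_2^2N/D}=e^{o(N)}$.
A terminal of color $i$ at $u$ {\em fits} the sketch if $i\in M(u)$ and, for every block $b\ni i$ with $|b\cap M(u)|\ge2$, its neighbor among the connectors of $b$ is inactive or has color $i$.

Fix a sketch before the edges are drawn. We bound the expected number of terminals that fit it.
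Give each inactive connector of a block an arbitrary color of that block.
Let $h_{b,v}^i(\omega)$ be the fraction of the connectors of $b$ with type $(v,\omega)$ that have color $i$.
By Lemma~\ref{lem:decode}, all the averages $\bar h_{b,u}^i$ are $\tau$-flat, except for a set of vertices $u$ of probability at most $k^2\Delta^{-5}$.
These exceptional vertices carry $o(N)$ terminals.

At any other $u$, apply Lemma~\ref{lem:steiner} to the functions $\bar h_{b,u}^i$, with one change.
If $b\cap M(u)$ is a single color, use the constant $1$ for that color and $0$ for the other colors of $b$.
A terminal of color $i\in M(u)$ is tested on at most $m_1$ blocks, and in each its neighbor is inactive with probability at most $2\zeta$.
Averaged over $x$, it thus fits with probability at most the $i$-th summand of Lemma~\ref{lem:steiner} plus $2\zeta m_1$.
Summing over $i\in M(u)$ and over $u$, the expected number of fitting terminals is at most
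\[
\big(1+1/\Delta+2\zeta m_1^2\big)N+o(N)=(1+o(1))N.
\]
Terminals fit independently, so this number exceeds $(1+\frac\epsilon2)N$ with probability $e^{-\Omega(N)}$.
Hence, with probability $1-o(1)$, no sketch is fitted by more than $(1+\frac\epsilon2)N$ terminals.

Now take $S$ and a coloring in which its members are happy.
Let $M(v)$ attain the minimum in $\tail_{m_2}(\alpha(v))$.
Obtain $M(u)$ from a set attaining the minimum in $\tail_{m_1}(\alpha(u))$ by removing the colors that violate the condition on sketches.
Active connectors keep their colors, except that a color outside the block is replaced arbitrarily.
Every member of $S$ at $u$ whose color lies in $M(u)$ fits this sketch.
By Markov's inequality and Eq.~(\ref{eq:tails}), the number of other members of $S$ is at most
\[
N\,\E_u\tail_{m_1}(\alpha(u))+\frac N\zeta\,\E_{uv}\sum_{i\notin M(v)}\alpha_i(u)\le o(N)+3\zeta N.
\]
Thus $|S|\le(1+\epsilon)N$.
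\end{proof}

\subsection{The resulting bounds}
Let $\kappa=k/\Delta$.
Define $\bar\rho(k,\Delta):=\rho(k,\Delta)$ for $\kappa\le2$, and
\[
\bar\rho(k,\Delta):=\frac1\Delta\min\Big\{\frac{\lceil\kappa\rceil+2}\kappa,\ \frac{\lfloor\kappa\rfloor+2}{\lfloor\kappa\rfloor}\Big\}\qquad\text{for }\kappa>2.
\]

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
For every $\epsilon>0$ there is a $\Delta_0$ such that, for all fixed $\Delta\ge\Delta_0$ and $k\ge3$, the MHV problem has no randomized polynomial-time $(1+\epsilon)\bar\rho(k,\Delta)$-approximation, even with unit weights.
\end{theorem}
\begin{proof}
In this proof $O(\epsilon)$ hides absolute constants.
Lemmas~\ref{lem:complete} and~\ref{lem:sound} rule out the ratio $(1+O(\epsilon))/(zk)$ in Cases~I and~II.
Hardness persists when colors are added, since an isolated edge whose ends have different pre-colors introduces a color without changing the optimum.

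If $k\le\Delta^{1-\epsilon}$, use Case~I with $z\ge\frac12-\frac14\log_\Delta k-2\epsilon$.
This gives $(1+O(\epsilon))\rho(k,\Delta)$.

If $\Delta^{1-\epsilon}<k\le\Delta/\epsilon$, let $q=\max\{3,\lceil\kappa\rceil+1\}$ and $z=\frac{1-4\epsilon}{q+1}$.
Let $k'\le(1-2\epsilon)k$ be the largest integer congruent to $1$ modulo $q(q-1)$.
By Theorem~\ref{thm:wilson}, Case~II applies with $k'$ colors, and it gives $(1+O(\epsilon))\frac{q+1}k$.
For $\kappa\le2$ we have $\frac{q+1}k=\frac4k\le(1+\epsilon)\rho(k,\Delta)$.
For $\kappa>2$ we obtain the first term of $\bar\rho$, and the second follows by using only $\lfloor\kappa\rfloor\Delta$ colors.

If $k>\Delta/\epsilon$, using only $\Delta/\epsilon$ colors gives $(1+O(\epsilon))/\Delta$, and $1/\Delta\le\bar\rho(k,\Delta)$.
Rescaling $\epsilon$ completes the proof.
\end{proof}

For an integer $n\ge2$ and $n\le\kappa\le n+1$, the quotient $\bar\rho/\rho$ is largest where the two terms of $\bar\rho$ agree.
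This happens at $\kappa=\frac{n(n+3)}{n+2}$, where the quotient is $1+\frac2{(n+1)(n+4)}\le\frac{10}9$.
The quotient is $1$ when $\kappa$ is an integer.

\begin{corollary}\label{cor:tight}
Under the assumptions of Theorem~\ref{thm:hard}, as $\Delta\to\infty$, the ratio of Corollary~\ref{cor:alg} is optimal up to a factor $1+o(1)$ if $k\le2\Delta$, or $\Delta$ divides $k$, or $k/\Delta\to\infty$.
For every $k$ it is optimal up to a factor $\frac{10}9+o(1)$.
\end{corollary}

Leaving one of the two parameters unrestricted gives the following.

\begin{corollary}
Under the same assumptions, for every fixed $k\ge3$ and $\epsilon>0$ the MHV problem has no $(\frac2k+\epsilon)$-approximation.
When $k$ is unrestricted, it has no $\frac{1+\epsilon}\Delta$-approximation for any sufficiently large fixed $\Delta$.
\end{corollary}

\section{Conclusions}
Neither $\frac2k$ nor, asymptotically, $\frac1\Delta$ can be improved as a function of its own parameter.
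When both parameters are taken into account, semidefinite programming gains up to a factor of two, and the resulting ratio~(\ref{eq:rho}) is asymptotically optimal in the ranges of Corollary~\ref{cor:tight}.

We have not determined the exact constant when $k/\Delta$ tends to a non-integer greater than $2$, where a factor of at most $\frac{10}9$ remains.
Our hardness results also say nothing about small values of $\Delta$.

\appendix
\section{The inequality in Lemma~\ref{lem:scalar}}
\begin{proof}
Taking logarithms, we must show that
\[
\psi:=\ln(U\theta^2)+1-U\theta^2+(1+U)(\theta-B)^2\le0.
\]
Suppose first that $y\le\frac12$.
Then $U=B^{-2}$ and $B,\theta\in(0,1]$.
As a function of $\theta$, $\psi$ vanishes at $B$ and has derivative $2(\theta-B)(1-\frac1{\theta B})$.
Its maximum on $(0,1]$ is therefore $0$.

Suppose next that $y>\frac12$, so $B=1$ and $U<1$.
If $\theta\le1$, then $\psi$ is increasing in $U\in(0,1]$, and the case $U=1$ was just treated.
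If $\theta>1$, the hypothesis $\theta^2\le2y=\frac2{1+U}$ gives $1-U\theta^2\ge\theta^2-1\ge2(\theta-1)$.
Since $\ln s+1-s\le-\frac12(1-s)^2$ for $0<s\le1$, we get $\psi\le-2(\theta-1)^2+(1+U)(\theta-1)^2\le0$.
\end{proof}

\section{The decoding argument for Lemma~\ref{lem:decode}}
\begin{proof}
We follow~\cite{KKMO07}.
By the orthogonal decomposition of $f_u$ into degrees, the influences of $Tf_u$ sum to at most $\max_dd(1-\delta)^{2d}\le1/\delta$.
Hence at most $2/(\tau\delta)$ coordinates have influence at least $\tau/2$.
Label $u$ with a random one of them, or arbitrarily if there is none.

If $\bar f_v$ is not $\tau$-flat, label $v$ with a coordinate $l$ whose influence on $T\bar f_v$ exceeds $\tau$.
Influence is convex in the function and is at most $1$.
So for at least a $\tau/2$ fraction of the edges $uv$ at $v$, the coordinate $\pi_{uv}^{-1}(l)$ has influence at least $\tau/2$ on $Tf_u$.
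The expected fraction of satisfied edges is thus at least $\frac{\tau^2\delta}4\Pr_v[\bar f_v\text{ is not }\tau\text{-flat}]$, and it is at most $\eta$.
The argument is symmetric in the two sides.
\end{proof}

\end{document}
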